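# Sweeping marginality to the end of a chain of spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms in glassy landscapes are expected to stop at marginal minima, and when glasses are weakly coupled each of them is expected to end marginal. We test this in a chain of $K$ pure spherical $p$-spin glasses, with a common $p\ge3$ and a small deterministic coupling $\epsilon$. For every $K$, a polynomial-time algorithm finds an approximate stationary point at which every sphere but the last has a spectral gap $g\asymp\epsilon^{p/(p-1)}$, up to boundedly many isolated eigenvalues. The gap does not depend on $K$, so the fraction of soft modes vanishes in a long chain. We then bound algorithms that are Lipschitz and unbiased in their random seed. They cannot remove all soft modes, cannot make the mean gap exceed $2g$, and cannot improve the energy at order $g$. Those that attain this energy must open a gap on most spheres of a long chain, and on one sphere when $K=2$.

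## I. Introduction

Descent in a rugged landscape tends to stop where the Hessian has many nearly flat directions, even when stiff minima are far more numerous [1, 2]. Kent-Dobias proposed turning this observation into a bound on algorithms by counting marginal minima, and developed a method for the count [3, 4]. Such a bound can be improved by deciding which marginal minima are accessible.

Reference [3] introduces a model for this question: two spherical spin glasses with a deterministic coupling. Without coupling, a minimum that is stiff on one sphere and marginal on the other is marginal as a whole, but it is as hard to find as a stiff minimum. This led to the suggestion that accessible minima are marginal on both spheres, and that they remain so at small coupling.

Rigorous work on one sphere supports the broader conjecture that stiff minima are hard to find [5]. Huang and Sellke showed that, without a field, Langevin dynamics does not reach a $(\gamma,\delta)$-*well* in bounded time once $\delta$ is small compared with $\gamma$ [6]. A well is a point with gradient at most $\delta$ where all but a fraction $\delta$ of the Hessian eigenvalues exceed $\gamma$. Sellke treated low-degree algorithms in pure models [7]. In multi-species models with random couplings, optimal message passing ends at points that are marginal as a whole, outside the topologically trivial phase [8].

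Here we determine how far the suggestion of [3] holds, for chains of any length. The accessible mean gap does vanish with the coupling, and its exact order is $\epsilon^{p/(p-1)}$. This is much larger than the order $\epsilon^2$ by which the coupling moves the spectral edge. As a result, at any fixed small coupling an algorithm can stiffen every sphere but one. For long chains it finds $(\gamma,\delta)$-wells with $\gamma$ fixed and $\delta$ arbitrarily small. Moreover, the best stable algorithms are forced to stiffen most spheres.

Our algorithm is a form of Subag's Hessian descent [9], with Gaussian steps as in [10]. As in [8, 11], an ordinary differential equation schedules the radii of the spheres. Our schedule is a traveling front, reminiscent of spatial coupling in coding theory [12]. The energy lower bound is a martingale form of the tree argument of [11], and the lower bound on soft modes adapts an argument of [6].

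Section II defines the model and states the results. Section III develops the algorithm, and Section IV constructs the front that it follows. Section V proves the lower bounds, and Section VI discusses what remains open. Two appendices treat the random matrix estimates and isolated eigenvalues.

## II. Marginality in a multispherical chain

### A. The model

A configuration is $x=(x_1,\dots,x_K)$, where each $x_k$ is a unit vector in $\mathbb R^N$. The energy is
$$H(x)=\sum_{k=1}^KH_k(x_k)-\epsilon\sum_{k=1}^{K-1}x_k\cdot x_{k+1}.$$
Here $H_k(y)=J_k[y,\dots,y]$, and the $J_k$ are independent symmetrized Gaussian $p$-tensors, scaled so that
$$\mathbb E\,H_k(y)H_k(y')=\frac{(y\cdot y')^p}{Np(p-1)}.$$
For $K=2$ this is the model of [3] with equal pure covariances, rescaled to unit spheres. It is invariant in law under simultaneous rotations and has no signal.

Given Lagrange multipliers $\omega\in\mathbb R^K$, acting block by block, write
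$$\nabla H(x,\omega)=\partial H(x)+\omega x,\qquad \operatorname{Hess}H(x,\omega)=\partial\partial H(x)+\omega .$$
The *gradient* and *Hessian* at a configuration are these objects on the tangent space, evaluated at
$$\omega_k(x)=-x_k\cdot\partial_kH=-pH_k(x_k)+\epsilon\,x_k\cdot(x_{k-1}+x_{k+1}).\tag{1}$$
Terms with an index outside $\{1,\dots,K\}$ are always omitted. The $k$th diagonal block of the Hessian has bulk spectrum $[\omega_k-2,\omega_k+2]$, so we call $\omega_k-2$ the *gap of sphere $k$*. By Lemma 2(a) below, a marginal spectrum with equal multipliers has gaps at most $2\epsilon^2$.

The relevant scales are
$$q_*=\Big(\frac{p-1}{p-2}\,\epsilon^2\Big)^{\frac1{p-1}},\qquad \Lambda_*=q_*^{\frac{p-2}2},\qquad c=\frac{\epsilon}{\Lambda_*},\qquad\theta=\sqrt c,$$
$$g=\epsilon c=\Big(\frac{p-2}{p-1}\Big)^{\frac{p-2}{2p-2}}\epsilon^{\frac p{p-1}},\qquad E_K=-\frac{2K}p-(K-1)\frac{p-1}p\,g .$$
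The first five vanish with $\epsilon$, and they satisfy
$$c^2=\frac{p-2}{p-1}q_*,\qquad g=c^2\Lambda_*,\qquad \epsilon^2=\Lambda_*g=O(\theta^2g).$$

Throughout, $p\ge3$ and $0<\epsilon\le\epsilon_0(p)$. Unless stated otherwise, $C$ and $O(\cdot)$ depend only on $p$, and in particular not on $K$. The terms "with high probability" and $o(1)$ refer to convergence in probability as $N\to\infty$ with everything else fixed.

### B. Results

**Theorem 1.** *For every $K\ge2$ and $\delta>0$ there are an integer $m$, independent of $N$, and a randomized polynomial-time algorithm whose output satisfies the following with high probability.*

*(a) The gradient has norm at most $\delta$, and $H\le E_K+CK\theta g$.*

*(b) Every sphere $k<K$ has gap $g(1+O(\theta))$, and sphere $K$ has gap $O(\epsilon^2)$.*

*(c) At most $m$ eigenvalues of the Hessian lie below $-\delta$, and at most $N+m$ lie below $(1-C\theta)g$.*

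There are $K(N-1)$ eigenvalues in all, so at most a fraction $1/K+o(1)$ of them lie below $g/2$.

For the lower bounds, an algorithm is a map from $H$ and a standard Gaussian seed $\zeta$, of any finite dimension, to a configuration $x$. We call it *stable* if there is a constant $L$ such that, with high probability over $H$:

- some $(L/\sqrt N)$-Lipschitz function $\tilde x(\zeta)$ satisfies $\mathbb E_\zeta\|x-\tilde x\|=o(1)$;
- $\|\mathbb E_\zeta x\|=o(1)$.

The second condition says that independent runs on one landscape are nearly orthogonal. The running time and the dependence on $H$ are unrestricted. Gradient descent from a random point, with a fixed step size and number of steps, is stable (Appendix B).

**Theorem 2.** *Let $K\ge2$. The output of a stable algorithm satisfies the following with high probability.*

*(a) $H\ge E_K-CK\theta g$.*

*(b) The mean of the $K$ gaps is at most $2g$.*

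*(c) Suppose $H\le E_K+K\eta g$ with $\eta\ge\theta$, and let $0<\kappa<1$. Then at most $2+CK\eta/\kappa^2$ spheres have gap below $(1-\kappa)g$. If $K=2$ and $C\eta<\kappa^2$, one gap is within $\kappa g$ of $g$ and the other is within $\kappa g$ of zero.*

*(d) Suppose the gradient has norm at most $\delta\in(0,1)$ with high probability. Then for every fixed $m$, the Hessian has more than $m$ eigenvalues in $[-C\sqrt\delta,C\sqrt\delta]$.*

Theorem 1 allows boundedly many unstable directions. These can be removed if a fraction $O(\theta)$ of the spheres is allowed to be soft.

**Theorem 3.** *For every $K\ge2$ and $\delta>0$ there is a stable polynomial-time algorithm whose output has, with high probability, gradient norm at most $\delta$, energy at most $E_K+CK\theta g$, and no Hessian eigenvalue below $-\delta$. In particular, Theorem 2(c) applies to it with $\eta=C\theta$.*

### C. Simple example: two spheres

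The following heuristic explains the scales and is not used in the proofs. Bring $x_1$ to a threshold state, where $\omega_1=2$. It then acts on the second sphere as a field of strength $\epsilon$. The optimal algorithm in such a field [8, 11] first reaches squared radius $q_*$, with overlap $c$ along the field, and then moves in orthogonal directions.

By (1), this overlap raises $\omega_1$ by $\epsilon c=g$. The finished second sphere has a susceptibility of order one, so it softens the first by only $O(\epsilon^2)$. The first sphere has therefore become stiff. In a chain, each sphere can be stiffened by the next.

## III. Descending along the edge of the spectrum

In this section we locate the edge of the Hessian spectrum, define a flow that keeps the edge at zero, and show that an algorithm can follow this flow.

### A. The edge

We allow arbitrary squared radii $q_k=\|x_k\|^2$ and set $d_k=d(q_k)=q_k^{(p-2)/2}$. Let $A$ be the adjacency matrix of the chain. At a fixed $x$, the matrix $\operatorname{Hess}H(x,\omega)$ differs by rank at most $2K$ from
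$$X=(\operatorname{diag}\omega-\epsilon A)\otimes I+\operatorname{diag}(d_1W_1,\dots,d_KW_K),\tag{2}$$
where the $W_k$ are independent GOE matrices with limiting spectrum $[-2,2]$.

The spectral distribution of $X$ converges to a measure $\nu_{\omega,d}$, and its smallest eigenvalue converges to $\lambda(\omega,d)=\min\operatorname{supp}\nu_{\omega,d}$ [13, Theorem 2.1 and Corollary 2.9]. Since $X$ is affine in $(\omega,d)$, the function $\lambda$ is concave and Lipschitz. Appendix A proves the following uniform version.

**Lemma 1.** *Fix $\delta>0$, a smooth function $\varphi$, and a bounded set of multipliers. There is an $m$ such that, with high probability, for all these $\omega$ and all $x$ with $\max_k\|x_k\|\le3$:*

*(a) the second, third and fourth derivatives of $H$ have operator norm at most $C$;*

*(b) $(KN)^{-1}\operatorname{Tr}\varphi(\operatorname{Hess}H(x,\omega))$ is within $\delta$ of $\int\varphi\,d\nu_{\omega,d}$;*

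*(c) at most $m$ eigenvalues of $\operatorname{Hess}H(x,\omega)$ lie below $\lambda(\omega,d)-\delta$.*

Lehner's formula [14], [13, Lemma 2.4] states that, for self-adjoint matrices $a_i$ and free semicircular elements $s_i$, the bottom of the spectrum of $a_0\otimes1+\sum_i a_i\otimes s_i$ is
$$\sup_{Z\succ0}\lambda_{\min}\Big(a_0-Z^{-1}-\sum_ia_iZa_i\Big).$$
For $\Lambda\in\mathbb R^K$ with $\operatorname{diag}\Lambda\succ\epsilon A$, define
$$\chi=(\operatorname{diag}\Lambda-\epsilon A)^{-1},\qquad\Omega_k(\Lambda,d)=\Lambda_k+d_k^2\chi_{kk}.$$
All entries of $\chi$ are positive. In our case the formula becomes
$$\lambda(\omega,d)=\sup_\Lambda\min_k\big(\omega_k-\Omega_k(\Lambda,d)\big).\tag{3}$$
Taking $Z=\chi$ gives one inequality. For the other, suppose $Z$ gives the value $t$, and put $\Lambda_k=\omega_k-t-d_k^2Z_{kk}$. Then $\operatorname{diag}\Lambda-\epsilon A\succeq Z^{-1}$, so $\chi\preceq Z$ and $\omega_k-\Omega_k\ge t$.

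Call $(q,\Lambda)$ *critical* if the positive matrix $(\chi_{kj}^2d_j^2)_{kj}$ has Perron eigenvalue one. There is then a unique positive vector $w$ with
$$w_k=\sum_j\chi_{kj}^2d_j^2w_j,\qquad\sum_kw_k=1.\tag{4}$$

**Lemma 2.** *(a) If $u_k>0$ and $\omega_k\ge u_k+d_k^2/u_k+\epsilon^2/u_{k-1}+\epsilon^2/u_{k+1}$ for all $k$, then $\lambda(\omega,d)\ge0$.*

*(b) If $(q,\Lambda)$ is critical and $\omega=\Omega(\Lambda,d)$, then $\lambda(\omega,d)=0$. Moreover $\lambda$ is differentiable there, with $\partial_{\omega_k}\lambda=w_k$ and $\partial_{d_k}\lambda=-2d_k\chi_{kk}w_k$.*

*Proof.* (a) Take $\Lambda_k=u_k+\epsilon^2/u_{k-1}+\epsilon^2/u_{k+1}$. By induction, Gaussian elimination from either end of the chain has pivot at least $u_j$ at site $j$. So $\operatorname{diag}\Lambda\succ\epsilon A$, and eliminating from both ends gives $1/\chi_{kk}\ge u_k$. Now apply (3).

(b) The function $w\cdot\Omega(\cdot,d)$ is convex, and (4) says that its gradient vanishes at $\Lambda$. Bounding the minimum in (3) by the $w$-average gives $\lambda\le0$, so $\lambda=0$.

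The Perron eigenvalue is simple, so the Jacobian $\partial\Omega/\partial\Lambda$ has range $w^\perp$. Given a perturbation $(\omega',d')$, put $y_k=\omega_k'-2d_k\chi_{kk}d_k'$. Perturb $\Lambda$ linearly so that $\Omega$ changes to first order by $y-(w\cdot y)\mathbf 1$. Then (3) bounds the perturbed $\lambda$ below by $w\cdot y$, up to second order. A concave function touched from below by a differentiable function is differentiable at that point, with the same gradient. ∎

### B. A flow that preserves marginality

On critical pairs consider the flow
$$\dot q_k=w_k,\qquad\dot\Lambda_k=\gamma\,d_k^2w_k.\tag{5}$$
The Perron eigenvalue has positive derivatives in $q$ and negative derivatives in $\Lambda$. There is therefore a unique smooth $\gamma>0$ for which the pair stays critical.

From $\dot\chi=-\chi(\operatorname{diag}\dot\Lambda)\chi$ and (4) we get $\dot\chi_{kk}=-\gamma w_k$. Hence $\omega=\Omega(\Lambda,d)$ satisfies
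$$\dot\Lambda_k+d_k^2\dot\chi_{kk}=0,\qquad\dot\omega_k=2d_k\chi_{kk}\dot d_k .\tag{6}$$
Thus $q$, $\Lambda$ and $\omega$ all increase. Equation (4) gives $d_k\chi_{kk}<1$, so $\Lambda_k\le\omega_k\le\omega_k(0)+2d_k$, and the flow exists for all time. By Lemma 2(b) it is Hamiltonian:
$$\lambda=0,\qquad\dot q=\partial_\omega\lambda,\qquad\dot\omega=-\partial_q\lambda.\tag{7}$$

### C. The algorithm

**Proposition 3.** *Suppose a solution of (5) has $q_k(0)=q_{\rm in}>0$, $q_k(T)=1$ and $\omega_k(T)\le3$ for all $k$. For every $\delta>0$ there is a polynomial-time algorithm whose output is a configuration that satisfies, with high probability,*
$$\|\nabla H(x,\omega(T))\|\le C\sqrt{Kq_{\rm in}}+\delta,\qquad\Big|H(x)+\frac12\int_0^T\omega\cdot\dot q\,dt\Big|\le CKq_{\rm in}+\delta .$$

*Proof.* In this proof $O(\cdot)$ may depend on $K$ and on the solution, but not on the parameters $\alpha,\beta,\Delta$ introduced below.

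*Smoothing the edge.* The functions
$$\lambda_\beta(\omega,d)=-\beta^{-1}\log\int e^{-\beta s}\,d\nu_{\omega,d}(s)$$
are smooth and concave, and they converge to $\lambda$ as $\beta\to\infty$. By concavity, they and their gradients converge uniformly on any compact set of points where $\lambda$ is differentiable. The solution traces out such a set.

Along the solution, the probability measure proportional to $e^{-\beta s}d\nu$ is supported in $[0,O(1)]$. Its mean is at most $\lambda_\beta$, by nonnegativity of relative entropy. Given $\alpha>0$, we can therefore fix $\beta$ so that its second moment is at most $\alpha^2$ and the gradients of $\lambda_\beta$ and $\lambda$ differ by at most $\alpha$.

At finite $N$, abbreviate $M=\operatorname{Hess}H(x,\omega)$ and put
$$\Gamma=\frac{e^{-\beta M}}{\operatorname{Tr}e^{-\beta M}},\qquad F(x,\omega)=-\frac1\beta\log\frac{\operatorname{Tr}e^{-\beta M}}{KN}.$$
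Then $\partial_{\omega_k}F=\operatorname{Tr}_k\Gamma$, the trace of the $k$th block. Also $\partial_xF=\partial^3H[\Gamma]$, the third derivative with two indices contracted against $\Gamma$.

By Lemma 1(a,b), $F$ converges uniformly to $\lambda_\beta$, and its second derivatives are bounded independently of $N$. Comparing difference quotients shows that the gradients also converge uniformly, where the radii are bounded below. So for every $x$ with squared radii $q(t)$, and $\omega=\omega(t)$, (7) gives
$$\operatorname{Tr}_k\Gamma=\dot q_k+O(\alpha),\qquad\partial^3H[\Gamma]=-2\dot\omega x+O(\alpha),\qquad\operatorname{Tr}M^2\Gamma=O(\alpha^2).\tag{8}$$

*The steps.* Divide $[0,T]$ at times $t_n=n\Delta$, and start from a uniformly random $x^0$ with squared radii $q_{\rm in}$. At step $n$, evaluate $\Gamma$ at $(x^n,\omega(t_n))$ and draw $v\sim\mathcal N(0,\Gamma)$. Rescale the blocks of $x^n+\sqrt\Delta\,v$ to squared radii $q(t_{n+1})$, and call the result $x^{n+1}$. The number of steps does not depend on $N$.

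For fixed $\beta$, the operator norm of $\Gamma$ is of order $1/N$. So for any bounded vector $y$ and bounded matrix $Y$ determined by the past,
$$y\cdot v=o(1),\qquad v\cdot Yv=\operatorname{Tr}Y\Gamma+o(1).\tag{9}$$
By (8) and (9), the rescaling moves the point by $O(\alpha\Delta+\Delta^2)$.

*The gradient.* Let $R^n=\nabla H(x^n,\omega(t_n))$. In the Taylor expansion of $R^{n+1}$, the term $\Delta\dot\omega x^n$ cancels $\frac\Delta2\partial^3H[\Gamma]$ by (8). What remains is
$$R^{n+1}-R^n=\underbrace{\sqrt\Delta\,Mv+\tfrac\Delta2\big(\partial^3H[v,v]-\partial^3H[\Gamma]\big)}_{\xi_n}+O(\alpha\Delta+\Delta^{3/2}).$$
By (8) and (9), $\|\xi_n\|^2=O(\alpha^2\Delta+\Delta^2)$, and $\xi_n$ has inner product $o(1)$ with every earlier $\xi_{n'}$. Summing, the final $R$ has norm at most $\|R^0\|+O(\alpha+\sqrt\Delta)$.

*The energy.* The same estimates give
$$H(x^{n+1})-H(x^n)=-\tfrac\Delta2\,\omega\cdot\dot q+O(\alpha\Delta+\Delta^{3/2}).$$
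Lemma 1(a) gives $\|R^0\|\le C\sqrt{Kq_{\rm in}}$ and $|H(x^0)|\le CKq_{\rm in}$. Taking $\alpha$ and $\Delta$ small finishes the proof. ∎

## IV. A front that sweeps the chain

We now construct a solution of (5) in which the spheres grow one after another, with estimates uniform in $K$.

**Proposition 4.** *For every $K\ge2$ and $0<q_{\rm in}\le c^2q_*$, some solution of (5) has $q_k(0)=q_{\rm in}$ and $q_k(T)=1$ for all $k$, and satisfies*
$$\omega_k(T)=2+g(1+O(\theta))\quad(k<K),\qquad\omega_K(T)=2+O(\epsilon^2),$$
$$-\frac12\int_0^T\omega\cdot\dot q\,dt\le E_K+CK\theta g .$$

The proof is by shooting. For $b\in[\frac12,\frac32]^{K-1}$, set
$$\Lambda_{j+1}(0)=a_j\Lambda_*,\qquad a_j=b_j^{(p-2)/(2p-2)}\in\big[\sqrt{1/2},\sqrt{3/2}\big].$$
Choose $\Lambda_1(0)$ so that the initial pair is critical. The Perron eigenvalue is strictly decreasing in $\Lambda_1$. It diverges as $\operatorname{diag}\Lambda-\epsilon A$ becomes singular, and its limit as $\Lambda_1\to\infty$ is $O(c^2)$. So this choice exists, is unique, and is continuous in $b$.

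Let $T$ be the first time at which $q_K=1$ or some $q_k=2$. We will show that $q_j(T)=b_j+O(\theta)$ for all $j<K$.

### A. Ahead of the front

By (4), the vector $Y_k=(\chi_{kj}d_j\sqrt{w_j})_j$ has norm $\sqrt{w_k}$. By the definition of $\chi$, the vector $\Lambda_kY_k-\epsilon Y_{k-1}-\epsilon Y_{k+1}$ has norm $d_k\sqrt{w_k}$. The triangle inequality gives
$$(\Lambda_k-d_k)\sqrt{w_k}\le\epsilon\big(\sqrt{w_{k-1}}+\sqrt{w_{k+1}}\big).\tag{10}$$

Suppose $q_j\le q_*/4$ for all $j>k$. Then $\Lambda_j-d_j\ge\Lambda_*/5$ for these $j$. Applying (10) at the index $j>k$ with the largest $w_j$ gives $\max_{j>k}\sqrt{w_j}\le10c\sqrt{w_k}$. Integrating, and using continuity to maintain the supposition, we find that
$$\text{while }q_k\le10^{-3}:\qquad w_j\le100c^2w_k\ \text{ and }\ q_j\le q_*/5\quad\text{for all }j>k.\tag{11}$$

Let $t_1$ be the time at which $q_1=q_*$. By (11), $t_1<T$. Before $t_1$ we have $q_j\le q_1$, and hence $\dot\Lambda_j\le100c^2\dot\Lambda_1$, for all $j\ge2$. The bound $\Lambda_1\ge1/\chi_{11}>d_1$ together with (10) gives $\Lambda_*\le\Lambda_1(t_1)\le\Lambda_*+10g$. Therefore
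$$\Lambda_{j+1}(t_1)=a_j\Lambda_*(1+O(c^2)),\qquad q_{j+1}(t_1)=O(c^4).\tag{12}$$
From $t_1$ onward, every $\Lambda_k$ is at least $\Lambda_*/\sqrt2$.

### B. Local equations

For $t\ge t_1$ define
$$r_k=\frac\epsilon{\Lambda_k-\epsilon r_{k+1}},\qquad l_k=\frac\epsilon{\Lambda_k-\epsilon l_{k-1}},\qquad\pi_k=\epsilon(l_{k-1}+r_{k+1}),$$
with $l_0=r_{K+1}=0$. Then $u_k:=1/\chi_{kk}=\Lambda_k-\pi_k$, and $u_k>d_k$. Induction gives $r_k,l_k\le2c$, so
$$0\le\pi_k\le4g,\qquad r_k,\,l_k=\frac\epsilon{u_k}(1+O(c^2)).$$
In time, $r_k,l_k,\pi_k$ decrease and $u_k$ increases.

Write $I_k=\sum_{j\ne k}\chi_{kj}^2d_j^2w_j$ and $G_k=\omega_k-2d_k$. Equations (4) and (6) become
$$(1-d_k^2/u_k^2)\,\dot q_k=I_k,\tag{13}$$
$$(1-d_k^2/u_k^2)\,\dot u_k=-\dot\pi_k,\tag{14}$$
$$G_k=\pi_k+\frac{(u_k-d_k)^2}{u_k},\qquad 0\le-\dot G_k=2\Big(1-\frac{d_k}{u_k}\Big)\dot d_k\le2d'(q_k)I_k.\tag{15}$$

The inverse of a tridiagonal matrix satisfies $\chi_{kj}=r_k\chi_{k-1,j}$ for $j<k$, and $\chi_{kj}=l_k\chi_{k+1,j}$ for $j>k$. Let $I_k^-$ and $I_k^+$ be the parts of $I_k$ with $j<k$ and $j>k$. Then $I_k^-=r_k^2(w_{k-1}-I_{k-1}^+)$ and $I_k^+=l_k^2(w_{k+1}-I_{k+1}^-)$, which gives
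$$r_k^2\big(\dot q_{k-1}-l_{k-1}^2\dot q_k\big)\le I_k\le r_k^2\dot q_{k-1}+l_k^2\dot q_{k+1}.\tag{16}$$

### C. Waking a sphere

Fix $j<K$, and put $k=j+1$ and $a=a_j$. Say that sphere $k$ *wakes* at the first time $\tau\in[t_1,T]$ with $u_k(\tau)=(1+\theta)u_k(t_1)$. If there is no such time, put $\tau=T$.

On $[t_1,\tau]$ we have $u_k=a\Lambda_*(1+O(\theta))$ and $r_k=(c/a)(1+O(\theta))$. Since $d_k<u_k$, also $q_k=O(q_*)\le10^{-3}$, and then $q_{k+1}\le q_*$ by (11). Define
$$\hat q=a^{2/(p-2)}q_*,\qquad\psi(z)=\frac{(p-1)z-z^{p-1}}{p-2}.$$
The function $\psi$ increases on $[0,1]$ to its maximum $\psi(1)=1$.

Integrate (13) from $t_1$ to $t\le\tau$, using (12) and (16). Up to errors $O(\theta c^2)$, the left side is $(c/a)^2b_j\psi(q_k/\hat q)$ and the right side is $(c/a)^2q_j$. Hence
$$q_j=b_j\,\psi(q_k/\hat q)+O(\theta)\qquad\text{on }[t_1,\tau].\tag{17}$$
In particular $q_j\le b_j+O(\theta)$ on this interval.

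Suppose sphere $k$ wakes. By (14), the integral of $1-d_k^2/u_k^2$ against $du_k$ is at most $4g$, while $u_k$ increases by at least $\theta\Lambda_*/2$. So $1-d_k^2/u_k^2\le8c^2/\theta\le\theta$ at some time in $[t_1,\tau]$. At that time $q_k/\hat q=1+O(\theta)$. Since $q_j$ increases, (17) gives
$$q_j(\tau)=b_j+O(\theta).\tag{18}$$

We also need a finer estimate at early times. While $q_j\le1/4$, equation (17) keeps $\psi$ below $2/3$. By continuity $q_k/\hat q$ stays below a constant smaller than one, so $1-d_k^2/u_k^2\ge1/C$. By (14), $u_k$ changes by only $O(g)$. Thus, for $t\ge t_1$,
$$r_{j+1}=(c/a_j)(1+O(c^2))\qquad\text{while }q_j\le1/4 .\tag{19}$$

### D. Freezing its predecessor

Let $j\le K$ be any sphere for which $q_j$ reaches $1/4$. Once $q_j\ge1/8$, we have $u_j>d_j\ge1/C$, so $r_j,l_j=O(\epsilon)$. By (16), the integral of $I_j$ from then until $T$ is $O(\epsilon^2)$.

By (13) there is therefore a time $s$ at which $q_j\in[\frac18,\frac14]$ and $1-d_j^2/u_j^2=O(\epsilon^2)$. If $j\ge2$, then sphere $j$ has woken by time $s$. So $q_{j-1}(s)\ge1/4$ by (18), and $l_{j-1}(s)=O(\epsilon)$. Both parts of (15) now give
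$$G_j(t)=\epsilon\,r_{j+1}(s)+O(\epsilon^2)\qquad\text{for all }t\in[s,T].\tag{20}$$

Suppose that sphere $j+1$ wakes, at time $\tau$. Then $s<\tau$ by (18), and
$$r_{j+1}(\tau)=\frac{c}{a_j(1+\theta)}(1+O(c^2)).$$
For $t\ge\tau$, equations (15), (19) and (20) give
$$\frac{(u_j-d_j)^2}{u_j}=G_j-\pi_j\ge\epsilon\big(r_{j+1}(s)-r_{j+1}(\tau)\big)-O(\epsilon^2)\ge\frac{\theta g}2\ge\epsilon^2 .$$
It follows that $1-d_j^2/u_j^2\ge\epsilon/C$ from then on. By (13), $q_j$ grows by at most $O(\epsilon)$ after $\tau$. We conclude that if sphere $j+1$ wakes,
$$q_j(T)=b_j+O(\theta),\qquad G_j(T)=(g/a_j)(1+O(\theta)).\tag{21}$$

### E. Closing the shooting problem

Whether or not sphere $j+1$ wakes, we have shown $q_j(T)\le b_j+O(\theta)<2$. So the flow stops because $q_K(T)=1$. A sphere $k\ge2$ that never woke would have $q_k(T)\le10^{-3}$, and (11) would force $q_K(T)<1$. Hence every sphere $k\ge2$ wakes, and (21) holds for all $j<K$.

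Since $\dot q_K>0$, the stopping time and the final radii are continuous in $b$. By (21), the map
$$b\mapsto\big(1+b_j-q_j(T)\big)_{j<K}$$
sends $[\frac12,\frac32]^{K-1}$ into itself. Brouwer's theorem gives a fixed point, at which every $q_j(T)=1$ and $a_j=1+O(\theta)$. The values of $\omega(T)$ in Proposition 4 follow from (21), and from (20) with $j=K$.

For the energy, write $\omega_k=2d_k+G_k$ with $G_k\ge0$. We use
$$\int_0^1d(q)\,dq=\frac2p,\qquad\int_0^{q_*}\frac{(\Lambda_*-d(q))^2}{\Lambda_*}\,dq=\frac{p-2}p\,g.\tag{22}$$
There are two contributions to $\int G_k\,dq_k$.

- For $k<K$, monotonicity gives $G_k\ge g(1-O(\theta))$ on the range $q_k\in[q_*,1]$.
- For $k\ge2$, we have $u_k\ge\Lambda_*(1-O(\theta))$ after $t_1$. So (15) gives $G_k\ge(\Lambda_*-d_k)^2/\Lambda_*-O(\theta\Lambda_*)$ on the range $q_k\in[q_k(t_1),q_*]$.

The omitted initial ranges cost $O(\theta g)$ per sphere. Adding up,
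$$\frac12\int_0^T\omega\cdot\dot q\,dt\ge\frac{2K}p+\frac{K-1}2\Big(1+\frac{p-2}p\Big)g-CK\theta g=-E_K-CK\theta g.$$
This proves Proposition 4. ∎

*Proof of Theorem 1.* We may assume $\delta\le\epsilon^2$. Apply Propositions 3 and 4, with parameters small enough that both errors in Proposition 3 are at most $\delta/2$. Then (a) holds. Also $|\omega_k(x)-\omega_k(T)|\le\delta/2$, which gives (b).

Since $\lambda=0$ at the end of the flow, Lemma 1(c) gives the first claim in (c). The restriction of $\operatorname{Hess}H$ to the first $K-1$ blocks is the Hessian of a chain of length $K-1$. By Lemma 2(a) with $u_k=1$, its edge is at least $\min_{k<K}\omega_k-2-2\epsilon^2$. Lemma 1(c) and eigenvalue interlacing give the second claim. ∎

## V. Limits on stable algorithms

Parts (a)–(c) of Theorem 2 follow from a single inequality, which we prove first. Part (d) needs a separate argument. We condition on $H$ and replace the algorithm by its Lipschitz version, projected onto the product of unit balls. By Gaussian concentration, Lipschitz functions of the output are within $o(1)$ of their means over the seed.

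### A. A bound for reweighted energies

For a sphere $k$ and a bond $e=\{j,k\}$, define
$$h_k=-\frac{H_k(x_k)+2/p}g,\qquad v_e=\frac{\epsilon\,x_j\cdot x_k}g.$$
Given an orientation of the bonds, a *source* is a sphere with no incoming bond.

**Lemma 5.** *For a stable algorithm, with high probability there is an orientation such that, for all weights $\sigma_k,y_e\in[\frac12,\frac32]$,*
$$\sum_k\sigma_kh_k+\sum_ey_ev_e\le\frac{p-2}{2p}\sum_{k\text{ not a source}}\sigma_k+\sum_{e=(j\to k)}\frac{y_e^2}{2\sigma_k}+CK\theta.\tag{23}$$

*Proof.* By continuity it suffices to treat a finite net of weights. Let $\tilde H$ be the energy with $H_k$ multiplied by $\sigma_k$ and bond $e$ multiplied by $y_e$. Lemmas 1 and 2(a) hold for $\tilde H$ with the same proofs.

Realize the seed as the endpoint of a Brownian motion on $[0,1]$, and let $x(t)$ be the conditional mean of the output at time $t$. This martingale is an $(L/\sqrt N)$-Lipschitz function of the current position of the Brownian motion. Its covariation is therefore $\Gamma_t\,dt$ with $\|\Gamma_t\|\le L^2/N$.

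Put $q_k(t)=\mathbb E\|x_k(t)\|^2$. Then $\dot q_k=\mathbb E\operatorname{Tr}_k\Gamma_t$, and $q_k$ increases from $o(1)$ to $1-o(1)$. By concentration, $\|x_k(t)\|^2=q_k(t)+o(1)$.

Orient each bond away from the sphere whose $q_k$ first reaches $\theta^2$, breaking ties arbitrarily. Put $a_k=\theta$ for sources and $a_k=1$ otherwise. Define
$$u_k=\sigma_k\max\{d(q_k),a_k\Lambda_*\},\qquad\omega_k=u_k+\frac{\sigma_k^2d(q_k)^2}{u_k}+\sum_{e=\{j,k\}}\frac{\epsilon^2y_e^2}{u_j}.$$
By Lemmas 2(a) and 1(c), for any $\delta>0$ the matrix $\partial\partial\tilde H(x(t))+\omega(t)$ has, with high probability, boundedly many eigenvalues below $-\delta$. Their contribution to its trace against $\Gamma_t$ vanishes as $N\to\infty$. Since $\delta$ is arbitrary, Itô's formula gives
$$-\mathbb E\tilde H(x)\le\frac12\int_0^1\omega\cdot\dot q\,dt+o(1).\tag{24}$$

By (22) and scaling, the first two terms of $\omega_k$ integrate against $dq_k$ to at most
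$$\sigma_k\Big(\frac4p+\frac{p-2}p\,g\,a_k^{p/(p-2)}\Big).$$
A bond $j\to k$ contributes $\epsilon^2y_e^2\int(dq_j/u_k+dq_k/u_j)$. Since $k$ is not a source, the first integral is at most $1/(\sigma_k\Lambda_*)$. Split the second integral at the time when $q_j=\theta^2$. Before that time, $q_k\le\theta^2$ and $u_j\ge\theta\Lambda_*/2$. Afterward, $u_j\ge\theta^{p-2}/2$. So the second integral is at most
$$2\theta/\Lambda_*+2\theta^{2-p}=O(\theta/\Lambda_*).$$
The bond therefore contributes at most $gy_e^2/\sigma_k+O(\theta g)$. Inserting these bounds in (24) proves (23). ∎

### B. Energy and gaps

*Proof of Theorem 2(a).* Let $n_{\rm s}\ge1$ be the number of sources. With all weights equal to one, (23) reads
$$H\ge E_K+(n_{\rm s}-1)\frac{p-2}{2p}\,g-CK\theta g.\tag{25}$$

*Proof of Theorem 2(b).* By (1), $-\frac1p\sum_k\omega_k(x)$ is the energy of $x$ at coupling $2\epsilon/p$. Part (a) applies at that coupling, because stability does not refer to the objective. It gives
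$$\sum_k(\omega_k-2)\le(K-1)(p-1)(2/p)^{p/(p-1)}g+CK\theta g\le2Kg .$$

*Proof of Theorem 2(c).* By (25), $n_{\rm s}\le1+CK\eta$. Let $\operatorname{in}(k)$ and $\operatorname{out}(k)$ count the incoming and outgoing bonds at $k$. At unit weights, the right side of (23) has derivative $1$ in each $y_e$, and derivative
$$h_k^*=\frac{p-2}{2p}\mathbf 1_{\operatorname{in}(k)>0}-\frac{\operatorname{in}(k)}2$$
in $\sigma_k$. Write each weight as $1+t$ and subtract the assumed energy bound from (23). For all $|t_k|,|t_e|\le1/2$ this gives
$$\sum_kt_k(h_k-h_k^*)+\sum_et_e(v_e-1)\le C\Big(\sum_kt_k^2+\sum_et_e^2\Big)+CK\eta .$$

Call an index *bad* if its discrepancy, $|h_k-h_k^*|$ or $|v_e-1|$, exceeds $\kappa/(p+2)$. On bad indices choose $t$ to be a small multiple of $\kappa$ with the sign of the discrepancy, and choose $t=0$ elsewhere. This shows that there are at most $CK\eta/\kappa^2$ bad indices.

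By (1), the gap of sphere $k$ is $g(ph_k+\sum_{e\ni k}v_e)$. If $\operatorname{in}(k)\le1$ and none of these indices is bad, the gap is within $\kappa g$ of $g\operatorname{out}(k)$. Every sphere with $\operatorname{out}(k)\ge1$ has $\operatorname{in}(k)\le1$, and at most $n_{\rm s}+1$ spheres have $\operatorname{out}(k)=0$. This proves the first claim. When $K=2$ and $C\eta<\kappa^2$, there are no bad indices, and the two values of $\operatorname{out}(k)$ are one and zero. ∎

### C. Soft modes

*Proof of Theorem 2(d).* Fix $n$ and run the algorithm on the seeds $\sqrt t\,\zeta+\sqrt{1-t}\,\zeta^i$ for $0\le i\le n$, where $\zeta$ and the $\zeta^i$ are independent. Call the outputs $x^i$. The mean squared distance between two of them is continuous in $t$, and it ranges from $0$ to $2K-o(1)$. Choose $t$ so that it equals $2\delta$.

By concentration, the vectors $y^i=x^i-x^0$ have Gram matrix $\delta(I+\mathbf 1\mathbf 1^T)+o(1)$, and all outputs have the same multipliers up to $o(1)$. Let $M=\operatorname{Hess}H(x^0,\omega(x^0))$. Subtracting the gradients at $x^i$ and $x^0$ gives $\|My^i\|\le C\delta$.

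The trace of $M^2$ over the span of the $y^i$ is therefore at most $Cn\delta$. By the min–max principle, at least $n/2$ eigenvalues of $M$ have absolute value at most $C\sqrt\delta$. Restricting to the tangent space loses at most $2K$ of them, and $n$ was arbitrary. ∎

## VI. Conclusions

We have shown that in a weakly coupled chain of pure spherical spin glasses, marginality need not be shared among the spheres. One soft sphere is enough for a chain of any length, and for stable algorithms it cannot be dispensed with. In the two-sphere model with equal covariances, every nearly optimal stable algorithm breaks the exchange symmetry and stiffens one sphere. Consequently, the count of marginal minima cannot be sharpened by keeping only those whose gaps are all $O(\epsilon^2)$, since that would discard the best accessible states.

The results have some limitations. They concern approximate stationary points, with arbitrarily small but fixed error. Theorem 1 does not exclude boundedly many isolated eigenvalues. Theorem 3 excludes those below $-\delta$, but its gap estimate may fail on a fraction $O(\theta)$ of the spheres. We expect that one algorithm achieves both conclusions, but we have not proved it. We have not treated mixed covariances.

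Finally, the front relies on a designed schedule. Gradient descent from a random point obeys Theorem 2, but we do not know whether it ever produces gaps much larger than $\epsilon^2$.

## Appendix A: Uniform control of the Hessian

Here we prove Lemma 1, following the one-sphere argument of [9, Lemma 3].

Part (a) is the standard bound on the derivatives of a spherical spin glass [8, Proposition 1.6], applied to each block. The constant is independent of $K$, because the disorder is block diagonal and $\|A\|\le2$.

By (a), it suffices to prove (b) and (c) on a net of $e^{C'N}$ pairs $(x,\omega)$, whose radii and multipliers lie in a fixed finite set. Here $C'$ may depend on all fixed parameters. At each pair we may replace the Hessian by the matrix $X$ of (2), at the cost of $2K$ eigenvalues.

For (b), we may take $\varphi$ Lipschitz. The normalized trace of $\varphi(X)$ is then a $(C'/N)$-Lipschitz function of standard Gaussians. A deviation of fixed size has probability at most $2e^{-N^2/C'}$, which beats the size of the net.

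For (c), let $Y$ be the Frobenius norm of the negative part of $X-\lambda+\delta/4$. It is $(C/\sqrt N)$-Lipschitz and has median zero for large $N$. If $m$ eigenvalues lie below $\lambda-\delta/2$, then $Y\ge\delta\sqrt m/4$. This has probability at most $e^{-m\delta^2N/C}$, which beats the net when $m$ is large. ∎

## Appendix B: Removing isolated unstable directions

Here we prove Theorem 3. We use a class of stable algorithms that is closed under descent along any unstable direction.

**Probe algorithms.** A *probe sequence* is a finite list of instructions, independent of $N$, that builds orthonormal vectors $e_1,\dots,e_n\in\mathbb R^N$. Instruction $i$ produces one of two things:

- a fresh Gaussian vector with covariance $I/N$; or
- a contraction $J_k[e_{j_1},\dots,e_{j_{p-1}},\cdot\,]$ of earlier vectors, with a multiset $\mathcal I=\{j_1,\dots,j_{p-1}\}$ not previously used for this $k$.

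The component of this vector orthogonal to $e_1,\dots,e_{i-1}$ is written $\tau_ie_i$, with $\tau_i>0$. A *probe algorithm* outputs fixed unit-norm linear combinations of the $e_i$. It runs in polynomial time.

We use Gaussian conditioning as in [15]. Take an orthonormal basis extending the vectors built so far. Given the past, the entries of $J_k$ whose indices contain no multiset already used for that $k$ are independent and have their original law. It follows that each $\tau_i$ converges to a positive constant.

Consider an entry $J_k[e_{\mathcal I},e_j]$, and suppose it is first revealed by instruction $i$, which uses $\mathcal I$. The entry is $o(1)$ if $j<i$, equals $\tau_i$ if $j=i$, and is zero if $j>i$. Entries that are never revealed are $o(1)$. So every entry among the $e_i$ converges to a constant.

Call a vector *reachable* if it equals, up to $o(1)$, a fixed linear combination of the vectors of some extension of the sequence. Inner products of reachable vectors converge to constants. Reachable vectors are closed under contractions, and under linear combinations whose coefficients converge to constants. In particular, the energy of a probe algorithm has a limit. Also, finitely many steps of gradient descent agree with a probe algorithm up to $o(1)$.

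**Probe algorithms are stable.** The output is $(L/\sqrt N)$-Lipschitz on the set of seeds where the fresh vectors have norm at most two and every $\tau_i$ is at least half its limit. Kirszbraun's theorem extends this map to all seeds.

Next, combine two runs with independent seeds into one probe sequence. By the description of the entries above, those that mix the two runs are $o(1)$. By induction, orthogonalizing the runs jointly changes each vector by only $o(1)$. The two outputs are therefore asymptotically orthogonal, which gives $\|\mathbb E_\zeta x\|=o(1)$.

**A nearly optimal probe algorithm.** In Proposition 3, write each step as $v=\Gamma^{1/2}\zeta$ and replace $e^{-\beta M/2}$ by a Taylor polynomial. The factor $N^{-1}\operatorname{Tr}e^{-\beta M}$ converges by Lemma 1(b). So probe algorithms approximate the algorithm of Theorem 1 to any fixed accuracy. The infimum of their limiting energies is therefore at most $E_K+CK\theta g$, and it is finite.

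Assume $\delta\le\epsilon^2$. Choose a probe algorithm whose limiting energy is within $\delta^3/C'$ of the infimum, where $C'$ is a large constant. Its limiting gradient norm is at most $\delta/2$, since otherwise one gradient step would beat the infimum.

Let $M$ be the Hessian at its output, and let $\omega$ be the limit of its multipliers. For any reachable tangent vector $v$, the moments $v\cdot M^jv$ converge. So the spectral measure of $M$ at $v$ has a deterministic limit $\mu_v$.

No $\mu_v$ has mass below $-\delta/3$. Otherwise, for some polynomial $P$, the reachable vector $P(M)v$ would have limiting Rayleigh quotient below $-\delta/3$. A step of length $\delta/C$ along it, with the appropriate sign, would lower the energy by $\delta^3/C$ and beat the infimum.

Taking $v$ to be a fresh Gaussian tangent vector shows that the edge satisfies $\lambda(\omega,\mathbf 1)\ge-\delta/3$. Let $S$ be the span of $e_1,\dots,e_n$. Entries of $J_k$ with two indices in $S^\perp$ have not been revealed. So the restriction of $M$ to $(S^\perp)^K$ is, up to $o(1)$, a matrix of the form (2). With high probability it is bounded below by $-\delta/2$.

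Finally, take $v$ to be the tangent projection of $e_i$ placed in block $k$, for each $i$ and $k$. Since these $\mu_v$ have no mass below $-\delta/3$, a unit eigenvector of $M$ with eigenvalue below $-\delta$ has component $o(1)$ in $S^K$. Its Rayleigh quotient is then at least $-\delta/2-o(1)$, which is a contradiction. So with high probability no such eigenvector exists. ∎
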